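# Short Proofs of Correctness Conditions for Constraint-based Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Teh, Sadeghi and Soo (2024) reads the correctness condition of a causal learning algorithm off the property that describes its output. We prove each direction with one chain of set inclusions, and show that the reverse direction needs the output to be non-empty. We then simplify the longest argument of that work, which shows that the sparsest Markov representation condition is the weakest one arising from four notions of minimality. Our proof starts from the definition of separation and needs neither discriminating paths nor a characterisation of Markov equivalence. It covers all maximal anterial graphs, as Teh, Sadeghi and Soo conjectured.

**Keywords:** Causal Discovery; Graphical Models; Minimality

## 1 Introduction

Constraint-based causal discovery infers a causal graph from the conditional independencies of an observed distribution. Any guarantee of success needs a condition linking the two. The classical choice is faithfulness (Spirtes et al. 2001), and a weaker one is the sparsest Markov representation (SMR) condition of Raskutti and Uhler (2018).

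Teh et al. (2024) treat all such conditions at once. Their Theorem 1 says that an algorithm whose outputs satisfy a property is correct if the true graph satisfies that property and the property determines a single equivalence class. Under further hypotheses the converse holds. They apply this to compare four notions of minimality, for directed acyclic graphs (DAGs) and maximal ancestral graphs (MAGs).

The difficult step in that comparison is to show that a sparsest Markov graph is Pearl-minimal. For DAGs they quote Forster et al. (2018). For MAGs they combine the characterisation of Markov equivalence by Zhao et al. (2005), a reduction from Sadeghi and Soo (2022), and a lemma on discriminating paths from Ali et al. (2009). They conjecture that a characterisation of equivalence would extend the result to maximal anterial graphs. Meek and Sadeghi (2026) give such characterisations for a still larger class, but we will not need one.

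We give the following: 1.) a proof of the main theorem with one line for each direction; 2.) a criterion for inclusion between the separations of two graphs, which replaces all the quoted results above; 3.) one proof of the comparison of minimality notions for every class of maximal anterial graphs. The original proof of the main theorem is already a few lines long, so the gain in 1.) is small: it has the same logical content, without the argument by contradiction. The substantial simplification lies in 2.) and 3.).

Section 2 fixes the terminology, Section 3 treats the main theorem, and Section 4 treats minimality. All proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Graphical Models

All graphs have the same finite node set $V$, no loops, and at most one edge between two nodes. An edge is directed ($\to$), undirected ($-$) or bidirected ($\leftrightarrow$). We write $E(G)$ for the edge set of $G$. The *skeleton* $\mathrm{sk}(G)$ is the set of adjacent pairs.

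A *walk* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. It is *anterior* if each of its edges is undirected or directed forwards; a single node counts as an anterior walk. An anterior walk containing a directed edge is *semi-directed*.

**Definition 1** (Anterial graphs (Lauritzen and Sadeghi 2018)). A graph is *acyclic* if no semi-directed walk returns to its starting node. It is *anterial* if, in addition, no anterior walk joins the two ends of a bidirected edge.

A *section* of a walk is a maximal consecutive subwalk with only undirected edges, possibly a single node. It is a *collider* if the walk has an edge on each side of it, and both edges have an arrowhead at the section. All other sections, including the first and last, are *non-colliders*.

**Definition 2** (Separation (Lauritzen and Sadeghi 2018)). A walk is *connecting given $C$* if each collider section meets $C$ and each non-collider section misses $C$. For disjoint $A,B,C\subseteq V$, we write $A\perp_G B\mid C$ if no walk in $G$ from a node of $A$ to a node of $B$ is connecting given $C$.

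DAGs and ancestral graphs are anterial, and for them Definition 2 agrees with d-separation and m-separation (Lauritzen and Sadeghi 2018, Lemma 2).

Let $J(G)$ be the set of triples $(A,B,C)$ with $A\perp_G B\mid C$. By definition, it is determined by the families of *separators*
$$\Sigma_G(i,j)=\{C\subseteq V\setminus\{i,j\}: i\perp_G j\mid C\},\qquad i\neq j.$$
Adjacent nodes have no separator, since their edge is a connecting walk. A graph is *maximal* if every non-adjacent pair has a separator. DAGs and MAGs are maximal.

### 2.2 Setting for Causal Learning

Fix a class $\mathbb G$ of anterial graphs. The *Markov equivalence class* (MEC) of $G\in\mathbb G$ is
$$[G]=\{H\in\mathbb G:J(H)=J(G)\}.$$
An algorithm takes a distribution $P$ and returns a set $\boldsymbol G(P)\subseteq\mathbb G$. It is *correct* if $\boldsymbol G(P)\subseteq[G_0]$, where $G_0\in\mathbb G$ is the true causal graph.

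### 2.3 Minimality Assumptions in the Literature

Let $J(P)$ be the set of conditional independence triples of $P$. Let $\mathrm{sk}(P)$ be the set of pairs $\{i,j\}$ that are dependent given every $C\subseteq V\setminus\{i,j\}$. The graphs to which $P$ is *Markovian* form the set
$$\mathbb G_P=\{G\in\mathbb G:J(G)\subseteq J(P)\}.$$

**Definition 3** (Notions of minimality). Each of the following properties requires $G\in\mathbb G_P$, together with the stated condition.

- $\mathcal M_1$, *minimally Markovian* (Sadeghi 2017): $\mathrm{sk}(G)=\mathrm{sk}(P)$.
- $\mathcal M_2$, *sparsest Markov* (Forster et al. 2018): no graph in $\mathbb G_P$ has fewer edges than $G$.
- $\mathcal M_3$, *Pearl-minimal* (Pearl 2009): no $H\in\mathbb G_P$ has $J(G)\subsetneq J(H)$.
- $\mathcal M_4$, *causally minimal* (Spirtes et al. 2001): no proper subgraph of $G$ is in $\mathbb G_P$.

## 3 Theory and Framework

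A *property* $\mathcal A$ is a relation between distributions and graphs, and $\mathcal A(P,G)=\top$ means that it holds. Put
$$S_{\mathcal A}(P)=\{G\in\mathbb G:\mathcal A(P,G)=\top\}.$$
Each notion of Teh et al. (2024) is a statement about this set.

**Definition 4** (Uniqueness, class property and correspondence).

1. $U_{\mathcal A}(P)=\top$ if the graphs in $S_{\mathcal A}(P)$ are all Markov equivalent.
2. $\mathcal A$ is a *class property* if $S_{\mathcal A}(P)$ is a union of MECs for every $P$.
3. $\mathcal A(P,\boldsymbol G(P))=\top$ if $\boldsymbol G(P)\subseteq S_{\mathcal A}(P)$.
4. $\mathcal A$ *corresponds* to the algorithm if $\boldsymbol G(P)=S_{\mathcal A}(P)$ for every $P$.

In particular,
$$\mathcal A(P,G)=\top\ \text{ and }\ U_{\mathcal A}(P)=\top\quad\iff\quad G\in S_{\mathcal A}(P)\subseteq[G].\tag{1}$$

**Theorem 1** (Framework (Teh et al. 2024, Theorem 1)). *Let $\mathcal A$ be a property and let $G_0\in\mathbb G$ be the true causal graph. For any algorithm with $\mathcal A(P,\boldsymbol G(P))=\top$,*
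$$\mathcal A(P,G_0)=\top\ \text{ and }\ U_{\mathcal A}(P)=\top\quad\Longrightarrow\quad\text{the algorithm is correct}.$$
*The converse holds if $\mathcal A$ is a class property corresponding to the algorithm and $\boldsymbol G(P)\ne\varnothing$.*

The original statement leaves $\boldsymbol G(P)\neq\varnothing$ tacit, but its proof uses this when it transfers $\mathcal A$ from an output graph to $G_0$. Stating it loses no valid case, since the conclusion of the converse gives $G_0\in\boldsymbol G(P)$. The next example shows that it cannot be dropped.

**Example 1** (Empty output). Let $\mathbb G$ be the DAGs on three nodes and let $G_0$ be $1\to3\leftarrow2$. Let $X_1,X_2$ be independent fair bits and $X_3=X_1+X_2 \bmod 2$. Take $\mathcal A$ to be faithfulness, $J(G)=J(P)$, which is a class property.

The variables are pairwise independent, so a faithful DAG would have no edges. This is impossible, as $X_3$ depends on $(X_1,X_2)$. The corresponding algorithm therefore returns $\varnothing$ and is vacuously correct, although $\mathcal A(P,G_0)\ne\top$. ◊

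### 3.1 Comparing Correctness Conditions

The *support* $\mathrm{supp}(\mathcal A)$ consists of the pairs $(P,G)$ for which the two sides of (1) hold. A larger support means a weaker correctness condition. The reversal principle of Teh et al. (2024, Proposition 2) follows from the same line as the converse in Theorem 1.

**Corollary 1** (Reversal). *Let $\mathcal A$ be a class property and $\mathcal B$ a property with $\varnothing\neq S_{\mathcal A}(P)\subseteq S_{\mathcal B}(P)$. If $(P,G)\in\mathrm{supp}(\mathcal B)$, then $(P,G)\in\mathrm{supp}(\mathcal A)$.*

## 4 Applications to Minimality

### 4.1 Comparing Graphs through Separators

To apply Corollary 1 to $\mathcal M_2$ and $\mathcal M_3$, we must show that a maximal graph with strictly more separations has strictly fewer edges. We do so by changing the conditioning set one node at a time.

**Lemma 1** (Changing one node). *In any graph, let $i,j,k$ be distinct nodes and let $C\subseteq V\setminus\{i,j,k\}$.*

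*(a) Suppose a walk from $i$ to $j$ is connecting given exactly one of $C$ and $C\cup\{k\}$. Then it has strictly shorter subwalks from $i$ to $k$ and from $k$ to $j$, both connecting given $C$.*

*(b) If both $C$ and $C\cup\{k\}$ separate $i$ from $j$, then $C$ separates $i$ from $k$ or $k$ from $j$.*

**Lemma 2** (Separators are connected). *Let $H$ be acyclic. Any two members of $\Sigma_H(i,j)$ are joined by a sequence of members of $\Sigma_H(i,j)$ in which each step adds or deletes one node.*

*Remark 1.* The ingredients of these lemmas are known, and we prove them in full for completeness. The cutting argument in Lemma 1(a) appears in the proof of Theorem 1 of Lauritzen and Sadeghi (2018). Lemma 1(b) is singleton-transitivity (Pearl 1988; Sadeghi 2017, Proposition 2). The two moves behind Lemma 2 are cases of ordered downward- and upward-stability (Sadeghi 2017, Proposition 12). Our contribution is the shortest-walk argument that combines them into the next result. ◊

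**Proposition 1** (One common separator suffices). *Let $H$ be acyclic and let $G$ be any graph. Then $J(H)\subseteq J(G)$ if and only if, for all distinct $i,j$,*
$$\Sigma_H(i,j)\neq\varnothing\quad\Longrightarrow\quad\Sigma_H(i,j)\cap\Sigma_G(i,j)\neq\varnothing .$$

*Remark 2.* The closest earlier result that we know is the equivalence of the pairwise and global Markov properties (Lauritzen and Sadeghi 2018, Theorems 1 and 4). For maximal $H$, it gives the inclusion when each common separator is the particular set of nodes anterior to $\{i,j\}$ in $H$. Our application needs an arbitrary common separator, because the one available comes from $G$. For DAGs, other inclusion criteria are given by Kočka et al. (2001). ◊

**Corollary 2** (More separations, fewer edges). *If $G$ and $H$ are maximal anterial graphs and $J(G)\subsetneq J(H)$, then $|E(H)|<|E(G)|$.*

### 4.2 Correctness Conditions from Minimality

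The SMR condition is the statement $(P,G_0)\in\mathrm{supp}(\mathcal M_2)$.

**Proposition 2** (SMR is the weakest, for maximal anterial graphs). *Let $\mathbb G$ be any class of maximal anterial graphs. For every $P$,*
$$S_{\mathcal M_1}(P)\subseteq S_{\mathcal M_2}(P)\subseteq S_{\mathcal M_3}(P)\subseteq S_{\mathcal M_4}(P).$$
*Moreover,*
$$\mathrm{supp}(\mathcal M_1)\subseteq\mathrm{supp}(\mathcal M_2)\quad\text{and}\quad\mathrm{supp}(\mathcal M_4)\subseteq\mathrm{supp}(\mathcal M_3)\subseteq\mathrm{supp}(\mathcal M_2).$$

Taking $\mathbb G$ to be the DAGs gives Propositions 1 and 8 of Teh et al. (2024), and taking the MAGs gives their Propositions 9 and 10. Taking all maximal anterial graphs gives the extension conjectured in their Section 5.1.

## 5 Summary and Discussion

The framework theorem rests on two facts: inclusion is transitive, and a non-empty union of MECs inside one MEC is that MEC. The second fact also gives the reversal principle.

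The comparison of minimality notions needs one further fact, Proposition 1. A shortest counterexample to it would stay connecting as the separator changes one node at a time, and so would be connecting given a set that separates its endpoints. This argument never matches the arrowheads of one graph with those of the other, which is why DAGs, MAGs and anterial graphs need no separate treatment.

## Appendix

### Proofs

**Proof of Theorem 1.** We use (1).

($\Rightarrow$) We have $\boldsymbol G(P)\subseteq S_{\mathcal A}(P)\subseteq[G_0]$.

($\Leftarrow$) The set $S_{\mathcal A}(P)=\boldsymbol G(P)\subseteq[G_0]$ is a non-empty union of MECs, so it equals $[G_0]$. ∎

**Proof of Corollary 1.** The set $S_{\mathcal A}(P)\subseteq S_{\mathcal B}(P)\subseteq[G]$ is a non-empty union of MECs, so it equals $[G]$. ∎

Given $C$ and $k\notin C$, call a section *critical* if it contains $k$ and misses $C$. Any other section meets $C$ if and only if it meets $C\cup\{k\}$. It therefore satisfies the requirement of Definition 2 for both sets or for neither.

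**Proof of Lemma 1.** (a) The walk has a critical section, since the two sets treat it differently. All its non-critical sections satisfy the requirement for $C$. Stop the walk at an occurrence of $k$ in its first critical section. The earlier sections keep their types, and the new last section is a non-collider missing $C$. This subwalk is thus connecting given $C$, and it is strictly shorter since $k\ne j$. The same argument from the other end gives the second subwalk.

(b) Suppose not, and take shortest walks from $i$ to $k$ and from $k$ to $j$ that are connecting given $C$. On each, only the end section at $k$ is critical, since we could otherwise cut the walk as in (a). Concatenate the two walks. The end sections at $k$ merge into one critical section $\rho$, and all other sections satisfy the requirement for both $C$ and $C\cup\{k\}$. The new walk is connecting given $C\cup\{k\}$ if $\rho$ is a collider, and given $C$ otherwise. Either case contradicts the hypothesis. ∎

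**Proof of Lemma 2.** Let $N$ be the set of nodes other than $i,j$ that have an anterior walk to $i$ or $j$. It suffices to show that every separator $C\neq N$ can be moved one node closer to $N$ while remaining a separator.

*Case 1: $C\not\subseteq N$.* By acyclicity, we can choose $k\in C\setminus N$ with no semi-directed walk to a node of $C\setminus N$. Since $k\notin N$, it has no anterior walk to $N\cup\{i,j\}$. Hence it has no semi-directed walk to $C\cup\{i,j\}$. We claim that $C\setminus\{k\}$ is a separator.

Suppose a walk from $i$ to $j$ is connecting given $C\setminus\{k\}$. It is not connecting given $C$, so $k$ lies in a non-collider section. This is not an end section, as $k\notin N$. One of its two neighbouring edges is therefore directed out of it.

Follow the walk from $k$ in that direction. Each inner non-collider section that we enter at an arrowhead is left by an edge directed forwards. We thus trace a semi-directed walk until we reach $i$, $j$, or a node of $C\setminus\{k\}$ in a collider section. This contradicts the choice of $k$.

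*Case 2: $C\subsetneq N$.* Take an anterior walk from a node of $N\setminus C$ to $i$ or $j$. Let $k$ be its last node outside $C\cup\{i,j\}$, and let $v$ be the next node. Then $k\in N\setminus C$ and $v\in C\cup\{i,j\}$, and the edge is $k\to v$ or $k-v$. We claim that $C\cup\{k\}$ is a separator.

Suppose a walk $\omega$ from $i$ to $j$ is connecting given $C\cup\{k\}$. We construct a walk from $i$ to $j$ that is connecting given $C$, which is a contradiction.

- If $v=j$, Lemma 1(a) gives a walk from $i$ to $k$ connecting given $C$. Append the edge from $k$ to $j$. It has no arrowhead at $k$, so the walk stays connecting. The case $v=i$ is symmetric.
- If $v\in C$, note that every critical section of $\omega$ is a collider. In each of them, replace one occurrence of $k$ by $k,v,k$. If the edge is $k-v$, the section remains a collider and now meets $C$. If it is $k\to v$, the section splits into two non-colliders missing $C$, with the collider $v\in C$ between them. All other sections are unchanged, so the new walk is connecting given $C$. ∎

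**Proof of Proposition 1.** The condition is clearly necessary. Suppose it holds and $J(H)\not\subseteq J(G)$. Then, for some distinct $i,j$, a walk $\omega$ in $G$ from $i$ to $j$ is connecting given some member of $\Sigma_H(i,j)$. Choose $\omega$ shortest over all such pairs and walks.

By hypothesis, another member of $\Sigma_H(i,j)$ separates $i$ from $j$ in $G$, and $\omega$ is not connecting given that member. By Lemma 2, there are then $C$ and $C\cup\{k\}$ in $\Sigma_H(i,j)$ such that $\omega$ is connecting given exactly one of them.

Lemma 1(b), applied in $H$, gives $C\in\Sigma_H(i,k)$ or $C\in\Sigma_H(k,j)$. Lemma 1(a), applied in $G$, joins each of these pairs by a walk that is connecting given $C$ and shorter than $\omega$. This contradicts the choice of $\omega$. ∎

**Proof of Corollary 2.** A non-adjacent pair of $G$ has a separator in $G$, and this is also a separator in $H$. Hence $\mathrm{sk}(H)\subseteq\mathrm{sk}(G)$. If the skeletons were equal, every pair with a separator in $H$ would be non-adjacent in $G$, and so would have a common separator. Proposition 1 would then give $J(H)\subseteq J(G)$, contrary to the hypothesis. ∎

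**Proof of Proposition 2.** Fix $P$ and write $S_r=S_{\mathcal M_r}(P)$.

($S_1\subseteq S_2$) By maximality, $\mathrm{sk}(P)\subseteq\mathrm{sk}(G)$ for every $G\in\mathbb G_P$. If some graph in $\mathbb G_P$ attains equality, the sparsest graphs are exactly those that do. Thus $S_1=\varnothing$ or $S_1=S_2$. By (1), this also proves $\mathrm{supp}(\mathcal M_1)\subseteq\mathrm{supp}(\mathcal M_2)$.

($S_2\subseteq S_3$) This follows from Corollary 2.

($S_3\subseteq S_4$) Let $H\in\mathbb G_P$ be a proper subgraph of $G$. A connecting walk in $H$ is also connecting in $G$, so $J(G)\subseteq J(H)$. The ends of a deleted edge have a separator in $H$, by maximality, but none in $G$. The inclusion is therefore strict, and $G\notin S_3$.

Finally, $\mathcal M_3$ is a class property by definition. So is $\mathcal M_2$, because equivalent maximal graphs have the same skeleton. Let $r\in\{2,3\}$ and $(P,G)\in\mathrm{supp}(\mathcal M_{r+1})$. Then $\mathbb G_P$ contains $G$, so it has a sparsest member. Hence $\varnothing\neq S_2\subseteq S_r\subseteq S_{r+1}$, and Corollary 1 gives $(P,G)\in\mathrm{supp}(\mathcal M_r)$. ∎
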